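# FedMes Revisited: A Corrected Convergence Bound With a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the convergence theorem of Han, Choi, Park, and Moon for FedMes, where clients in overlapping cells carry models between edge servers. We keep its setting: three symmetric cells, equal data sizes, full participation, smooth strongly convex losses, and unbiased gradient noise of bounded variance. The theorem cannot be proved as printed, except vacuously. Its bounded-gradient assumption contradicts strong convexity if imposed everywhere, and the theorem is false if that assumption is imposed along the iterates. We prove a corrected bound using one Cauchy–Schwarz step and one telescoping sum. The correction changes two coefficients and replaces the final disagreement among clients by a weighted sum of past disagreements. Examples show that none of these three items can be kept as printed. If the cells overlap and the gradients are bounded in mean square along the iterates, the weighted sum is $O(1/T^2)$ after $T$ steps. The printed inequality then holds for all large $T$ when the strong convexity parameter exceeds $2/3$, and can fail for all large $T$ when it is below $2/3$.**

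***Index Terms*— Federated learning, edge server, convergence analysis.**

## I. Introduction

Federated learning (FL) trains a shared model on data that remain with the clients [1]. A server at the wireless edge can exchange models quickly, but reaches only a few clients. FedMes [2] connects several edge servers (ESs) through the clients in their overlapping coverage, so that no cloud server is needed during training.

The clients of FedMes are not fully synchronized, so a convergence bound must account for their disagreement. For $\beta$-smooth and $\mu$-strongly convex losses, Theorem 1 of [2] states that

$$
\mathbb E[F(\mathbf w^f(T))]-F^*\le \frac{\beta}{\gamma+T}\Big(\frac B\mu+2\beta\|\mathbf w(0)-\mathbf w^*\|^2\Big)+\frac\beta2Q(T-1). \tag{1}
$$

Here $\mathbf w^f(T)$ is the output, $B$ measures noise and data heterogeneity, and $Q(t)$ measures the disagreement at step $t$. Sections II and III give the definitions.

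A difficulty in simplifying the proof of (1) is that (1) is false under the non-vacuous reading of its assumptions. With losses $w^2/2$, exact gradients, and a single step from $w(0)=1$, it reads $9/32\le 2/9$. **We therefore do not prove (1) in its printed generality.** We prove a corrected statement for the same algorithm, learning rates, and range of $T$.

### A. Main Contributions

The idea is to split each gradient difference into a multiple of the displacement and a bounded remainder. The first part is the same linear map for every client, so it averages exactly. The remainder is controlled by the mean squared distance of the clients from the optimum, which equals the squared error of their average plus their variance. In the setting of [2, Theorem 1], we obtain the following results.

- We give a short, self-contained proof of a corrected bound (Theorem 1). It needs neither bounded gradients nor a heterogeneity constant. Its one-step recursion is at least as strong, term by term, as the one used in [2].
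- For overlapping cells and gradients bounded in mean square along the iterates, the disagreement term is $O(1/T^2)$ (Proposition 1). Under these conditions, (1) holds for all large $T$ if $\mu>2/3$ (Corollary 1).
- We show that each of our three changes to (1) addresses a real failure. In particular, no constant factor independent of the number of clients repairs (1) (Proposition 2 and Corollary 1).

### B. Related Works

The proof in [2] imports Lemma 1 of Li *et al.* [3], which builds on Stich's analysis of local SGD [4]; see also [5]. That lemma expands a squared distance, bounds the cross terms through function values, and introduces a heterogeneity constant. An induction then gives the rate. The form of our first term follows [3, Theorem 1].

The closest argument that we know is that of Pu, Olshevsky, and Paschalidis [6, Lemmas 2–6], who allow more general noise. They compare the averaged iterate with an exact gradient step, bound the gradient mismatch, and remove a cross term by Young's inequality with a tuned parameter. In our notation, their coefficient of $Q(t)$ is $3\eta_t\beta^2/(2\mu)$. Our splitting needs no comparison step or tuned parameter, and gives at most $\eta_t(\beta-\mu)/4$.

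The ingredients are classical. The gradient inequality is in [7], and its use as a sector bound is familiar from [8]. Contraction arguments for local and decentralized methods appear in [9], [10], and polynomially weighted telescoping appears in [4], [11]. The orders $1/T$ for the error and $1/T^2$ for the disagreement are known for decentralized SGD [6], and local updates are treated in [12]. We claim no novelty for these orders. A variant of FedMes is analyzed for non-convex losses in [13].

### C. Organizations

Section II fixes the model, and Section III states the corrected bound. Section IV compares it with (1), and Section V concludes. Appendices A and B contain the whole proof of Theorem 1. The other appendices prove the complementary results.

## II. System Model

### A. Background: Federated Learning

There are $K$ clients with equally many samples and local losses $F_k:\mathbb R^d\to\mathbb R$. The objective $F=\frac1K\sum_kF_k$ has minimizer $\mathbf w^*$ and minimum $F^*$. All clients start at a fixed point $\mathbf w(0)$. At step $t$, client $k$ evaluates a stochastic gradient $\mathbf g_k(t)$ at its model $\mathbf w_k(t)$ and computes

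$$
\mathbf v_k(t+1)=\mathbf w_k(t)-\eta_t\mathbf g_k(t). \tag{2}
$$

Aggregation takes place every $E$ steps. If $E\nmid t+1$, then $\mathbf w_k(t+1)=\mathbf v_k(t+1)$.

### B. Problem Setup: Three ESs With Overlapping Areas

As in [2, Theorem 1], each of three ESs has $u$ clients of its own, and each pair of ESs shares $v$ clients. Put $n=u+v$, so that $K=3n$. Every client participates, and an ES gives an unshared client twice the weight of a shared one. This is the choice $\alpha_u=2\alpha_v$ in [2].

Let $a_{ki}$ be $1$ if client $k$ belongs only to ES $i$, $1/2$ if ES $i$ shares it with another ES, and $0$ otherwise. When $E\mid t+1$, FedMes computes

$$
\mathbf w^{(i)}(t+1)=\frac1n\sum_{k}a_{ki}\mathbf v_k(t+1),\qquad \mathbf w_k(t+1)=\sum_{i}a_{ki}\mathbf w^{(i)}(t+1). \tag{3}
$$

Throughout, $T$ is a positive multiple of $E$, and the output is $\mathbf w^f(T)=\frac13\sum_i\mathbf w^{(i)}(T)$.

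Since $\sum_ia_{ki}=1$ and $\sum_ka_{ki}=n$, both operations in (3) preserve the average. Thus $\bar{\mathbf w}(t)=\frac1K\sum_k\mathbf w_k(t)$ satisfies

$$
\bar{\mathbf w}(t+1)=\bar{\mathbf w}(t)-\frac{\eta_t}K\sum_k\mathbf g_k(t),\qquad \mathbf w^f(T)=\bar{\mathbf w}(T). \tag{4}
$$

## III. Theoretical Results

The assumptions are those of [2], with $0<\mu\le\beta$. For differentiable $f$, write $D_f(\mathbf x,\mathbf y)=f(\mathbf x)-f(\mathbf y)-\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle$.

*Assumption 1:* $D_{F_k}(\mathbf x,\mathbf y)\le\frac\beta2\|\mathbf x-\mathbf y\|^2$ for all $k,\mathbf x,\mathbf y$.

*Assumption 2:* $D_{F_k}(\mathbf x,\mathbf y)\ge\frac\mu2\|\mathbf x-\mathbf y\|^2$ for all $k,\mathbf x,\mathbf y$.

*Assumption 3:* Given the past, the errors $\mathbf g_k(t)-\nabla F_k(\mathbf w_k(t))$ are independent across clients, with mean zero and expected squared norm at most $\sigma_k^2$.

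*Assumption 4:* $\mathbb E\|\mathbf g_k(t)\|^2\le G^2$ for all $k$ and $t$.

Assumption 3 includes the square and the independence that are used in [2, eq. (28)]. Assumption 4 is imposed along the iterates, as in [3]. If it were imposed at every point of $\mathbb R^d$, it would bound $\nabla F$, contradicting $\|\nabla F(\mathbf w)\|\ge\mu\|\mathbf w-\mathbf w^*\|$ [14]. The theorem of [2] would then apply to no instance.

Define

$$
\kappa=\frac\beta\mu,\qquad \sigma^2=\frac1{K^2}\sum_k\sigma_k^2,\qquad \Gamma=F^*-\frac1K\sum_k\min F_k,\qquad B=\sigma^2+6\beta\Gamma,
$$

$$
\Delta_t=\mathbb E\|\bar{\mathbf w}(t)-\mathbf w^*\|^2,\qquad Q(t)=\frac2K\sum_k\mathbb E\|\mathbf w_k(t)-\bar{\mathbf w}(t)\|^2 .
$$

Note that $\Gamma\ge0$, so $\sigma^2\le B$. We begin with a single step.

**Lemma 1:** *Under Assumptions 1–3, if $0<\eta_t\le2/(\beta+\mu)$ and $\rho_t=1-\mu\eta_t$, then*

$$
\Delta_{t+1}\le\rho_t^2\Delta_t+\frac{\rho_t\eta_t(\beta-\mu)}4Q(t)+\eta_t^2\sigma^2. \tag{5}
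$$

*Proof:* See Appendix A. ∎

The corresponding recursion in [2, eq. (31)] is $\Delta_{t+1}\le\rho_t\Delta_t+Q(t)+\eta_t^2B$, for $\eta_t\le1/(4\beta)$. In that range, each term of (5) is at most its counterpart.

From now on we use the learning rate of [2],

$$
\eta_t=\frac2{\mu(\gamma+t)},\qquad\gamma=\max\{8\kappa,E\},
$$

and write $b_t=\gamma+t-1$ and $P_t=b_t(b_t-1)$.

**Theorem 1:** *Under Assumptions 1–3, FedMes in the setting of Section II, with this learning rate, satisfies*

$$
\mathbb E[F(\mathbf w^f(T))]-F^*\le\frac{\kappa}{\gamma+T}\Big(\frac{\sigma^2}\mu+\frac{\mu\gamma}2\|\mathbf w(0)-\mathbf w^*\|^2\Big)+\frac\beta2\bar Q(T), \tag{6}
$$

*where*

$$
\bar Q(T)=\frac{\kappa-1}{2P_T^2}\sum_{t=0}^{T-1}b_t^3\,Q(t).
$$

*In particular, (6) also holds with $B$ in place of $\sigma^2$.*

*Proof:* See Appendix B. ∎

The first term of (6) is the error due to noise and initialization, and the second is the cost of disagreement. Each weight in $\bar Q(T)$ is at most $\kappa/(2(\gamma+T-1))\le1/16$. Since $4b_t^3=P_{t+1}^2-P_t^2$, the weights sum to at most $(\kappa-1)/8$, a bound that exceeds one when $\kappa>9$. The proof uses the cell geometry only through (4), so it also covers $v=0$.

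The estimate of $Q$ in [2, Proposition 1] contains a term that does not decay. The next result removes this term whenever the cells overlap.

**Proposition 1:** *In the setting of Theorem 1, suppose also that Assumption 4 holds and $v>0$. With $p=3v/(4(u+v))$,*

$$
Q(t)\le\frac{8\eta_t^2E^2G^2}{p^4},\qquad \bar Q(T)\le\frac{8(\kappa-1)E^2G^2}{\mu^2p^4P_T}. \tag{7}
$$

*Proof:* See Appendix C. ∎

As $P_T\sim T^2$, FedMes then reaches the optimal value at rate $O(1/T)$, with no error floor.

## IV. Comparison With the Published Bound

Apart from the improvement of $B$ to $\sigma^2$, (6) differs from (1) in three places:

1. The coefficient $2\beta$ of the initial error becomes $\mu\gamma/2$.
2. The term $Q(T-1)$ becomes $\bar Q(T)$.
3. The prefactor $\beta$ of the first term becomes $\kappa$.

The examples in this section show that none of the three can be undone, even if the other two are kept.

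### A. Counterexamples

**Proposition 2:** *In the setting of Theorem 1, for any $u$ and $v$, there are one-dimensional instances satisfying Assumptions 1–4 with the following properties.*

*(a) We have $\mu=\beta=1$, $B=0$, and $Q\equiv0$. For $T=E=1$, the left side of (1) is $9/32$ and the right side is $2/9$. For $T=E\to\infty$, the left side tends to $1/32$ and the right side tends to $0$.*

*(b) We have $\mu=1$, $\beta=2$, $E=2$, $T=4$, $G=3$, and $w(0)=w^*$. As $K\to\infty$, both $B$ and $Q(T-1)$ tend to $0$, while $\mathbb E[F(w^f(T))]-F^*\to1/(2\cdot171^2)$.*

*Proof:* See Appendix D. ∎

Part (a) shows that the coefficient of the initial error must grow with $E$. Part (b) excludes every bound of the form $C\,(B+\Delta_0+Q(T-1))$ with $C$ independent of $K$. Earlier disagreement can bias the average even when the clients later nearly agree.

The latter failure can be located in the passage from (31) to (32) in [2]. Carrying out that induction produces an extra term $(1-\mu\eta_T)Q(T-1)$, which is missing from (32).

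### B. A Regime Where the Published Bound Holds

Multiplying all losses by $c>0$ leaves the iterates unchanged and multiplies the left side of (1) by $c$. It multiplies the first term on the right by $c^2$. The validity of (1) therefore depends on the scale of the losses, and we can identify the threshold for large $T$.

**Corollary 1:** *Under the hypotheses of Proposition 1, for each fixed instance,*

$$
\mathbb E[F(\mathbf w^f(T))]-F^*\le\frac{2\beta\sigma^2}{3\mu^2T}+O(T^{-2}). \tag{8}
$$

*If $\mu>2/3$, then (1) holds for all sufficiently large $T$. The same is true for every $\mu>0$ if the prefactor $\beta$ of its first term is replaced by $\kappa$. For every $\mu<2/3$, there is an instance on which (1) fails for all sufficiently large $T$.*

*Proof:* See Appendix E. ∎

## V. Conclusion

The published convergence bound of FedMes is either vacuous or false, depending on how its bounded-gradient assumption is read. In the same three-cell, strongly convex setting, a corrected bound follows from Cauchy–Schwarz and a telescoping sum. With overlapping cells and gradients bounded in mean square along the iterates, it gives the rate $O(1/T)$. Partial participation and aggregation rules that do not preserve the average lie outside this analysis.

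## Appendix A: Proof of Lemma 1

Put $m=(\beta+\mu)/2$ and $r=(\beta-\mu)/2$. Assumptions 1 and 2 give the standard inequality

$$
\|\nabla F_k(\mathbf x)-\nabla F_k(\mathbf y)-m(\mathbf x-\mathbf y)\|\le r\|\mathbf x-\mathbf y\|. \tag{9}
$$

This is [7, Theorem 2.1.12] after completing the square. A direct proof is included below.

Condition on the past and omit the index $t$. By (9),

$$
\nabla F_k(\mathbf w_k)-\nabla F_k(\mathbf w^*)=m(\mathbf w_k-\mathbf w^*)+\mathbf e_k,\qquad\|\mathbf e_k\|\le r\|\mathbf w_k-\mathbf w^*\|.
$$

Average over $k$ and use $\nabla F(\mathbf w^*)=0$. By (4), the conditional mean of $\bar{\mathbf w}(t+1)-\mathbf w^*$ is

$$
\mathbf z=(1-\eta m)(\bar{\mathbf w}-\mathbf w^*)-\frac\eta K\sum_k\mathbf e_k .
$$

Let $x=\|\bar{\mathbf w}-\mathbf w^*\|$ and $V=\frac1K\sum_k\|\mathbf w_k-\bar{\mathbf w}\|^2$. Since $\frac1K\sum_k\|\mathbf w_k-\mathbf w^*\|^2=x^2+V$, we have

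$$
\|\mathbf z\|\le(1-\eta m)\,x+\eta r\sqrt{x^2+V}.
$$

The weights $1-\eta m$ and $\eta r$ are nonnegative and sum to $\rho$. Cauchy–Schwarz therefore gives

$$
\|\mathbf z\|^2\le\rho\big[(1-\eta m)x^2+\eta r(x^2+V)\big]=\rho^2x^2+\rho\eta rV.
$$

By Assumption 3, the conditional variance of $\bar{\mathbf w}(t+1)$ is at most $\eta^2\sigma^2$. Adding it and taking expectations proves (5), since $\mathbb EV=Q(t)/2$. ∎

*Proof of (9):* Let $h=F_k-\frac m2\|\cdot\|^2$, so that $|D_h(\mathbf x,\mathbf y)|\le\frac r2\|\mathbf x-\mathbf y\|^2$ for all $\mathbf x,\mathbf y$. Put $\boldsymbol\delta=\nabla h(\mathbf x)-\nabla h(\mathbf y)$ and $\mathbf c=(\mathbf x+\mathbf y)/2$. For every $\mathbf s$,

$$
\begin{aligned}
2\langle\boldsymbol\delta,\mathbf s\rangle&=D_h(\mathbf c+\mathbf s,\mathbf y)-D_h(\mathbf c+\mathbf s,\mathbf x)-D_h(\mathbf c-\mathbf s,\mathbf y)+D_h(\mathbf c-\mathbf s,\mathbf x)\\
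&\le\frac r2\big(4\|\mathbf s\|^2+\|\mathbf x-\mathbf y\|^2\big).
\end{aligned}
$$

Taking $\mathbf s$ in the direction of $\boldsymbol\delta$, with length $\|\mathbf x-\mathbf y\|/2$, gives (9). ∎

## Appendix B: Proof of Theorem 1

Lemma 1 applies because $\eta_t\le1/(4\beta)$. Since $P_{t+1}=b_t(b_t+1)$, we have $P_{t+1}\rho_t=P_t$ and $P_{t+1}\eta_t=2b_t/\mu$. Multiplying (5) by $P_{t+1}^2$ and using $P_t\le b_t^2$ gives

$$
P_{t+1}^2\Delta_{t+1}\le P_t^2\Delta_t+\frac{\kappa-1}2b_t^3Q(t)+\frac{4\sigma^2}{\mu^2}b_t^2 .
$$

Summing over $t<T$, we obtain

$$
\Delta_T\le\frac{P_0^2}{P_T^2}\Delta_0+\frac{4\sigma^2}{\mu^2P_T^2}\sum_{t<T}b_t^2+\bar Q(T). \tag{10}
$$

Now $P_0^2/P_T^2\le\gamma/(\gamma+T)$. Also $\sum_{t<T}b_t^2\le b_T^3/3$, so

$$
\frac1{P_T^2}\sum_{t<T}b_t^2\le\frac{b_T}{3(b_T-1)^2}\le\frac1{2(\gamma+T)}.
$$

The last inequality is equivalent to $b_T^2-8b_T+3\ge0$, which holds because $b_T\ge8$. Finally, Assumption 1 and (4) give $\mathbb E[F(\mathbf w^f(T))]-F^*\le\frac\beta2\Delta_T$. Substituting (10) proves (6). ∎

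## Appendix C: Proof of Proposition 1

Let $A=(a_{ki})$. The aggregation (3) acts on the clients through the symmetric matrix $M=AA^\top/n$, and $M\mathbf 1=\mathbf 1$. The nonzero eigenvalues of $M$ are those of the $3\times3$ matrix $A^\top A/n$. This matrix has diagonal entries $(u+v/2)/n$ and off-diagonal entries $v/(4n)$, so its eigenvalues are $1,1-p,1-p$. With $\Pi=I-\mathbf 1\mathbf 1^\top/K$, it follows that $\|M^j\Pi\|\le(1-p)^j$ for $j\ge0$.

Let $W(t)$ and $H(t)$ have rows $\mathbf w_k(t)^\top$ and $\mathbf g_k(t)^\top$. Since $\Pi W(0)=0$,

$$
\Pi W(t)=-\sum_{s<t}\eta_sM^{j(s)}\Pi H(s),\qquad j(s)=\lfloor t/E\rfloor-\lfloor s/E\rfloor .
$$

Each value $j$ is taken by at most $E$ indices $s$. For those indices, $t-s\le(j+1)E$, so $\gamma\ge E$ gives

$$
\frac{\eta_s}{\eta_t}=1+\frac{t-s}{\gamma+s}\le j+2 .
$$

Apply Minkowski's inequality in the norm $(\frac1K\mathbb E\|\cdot\|_F^2)^{1/2}$. By Assumption 4,

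$$
\sqrt{Q(t)/2}\le\eta_tEG\sum_{j\ge0}(j+2)(1-p)^j=\eta_tEG\Big(\frac1{p^2}+\frac1p\Big)\le\frac{2\eta_tEG}{p^2}.
$$

This is the first bound in (7). The second follows from $b_t^3\eta_t^2\le4b_t/\mu^2$ and $\sum_{t<T}b_t=(P_T-P_0)/2$. ∎

## Appendix D: Proof of Proposition 2

*(a)* Let $F_k(w)=w^2/2$ with exact gradients, and let $w(0)=1$. All clients follow the same trajectory $w(t)=\prod_{s<t}\rho_s=P_0/P_t$. Hence $B=0$ and $Q\equiv0$, and Assumption 4 holds with $G=1$.

For $T=E=1$, we have $\gamma=8$ and $w^f(1)=3/4$, so the two sides of (1) are $9/32$ and $2/9$. For $T=E\ge8$, we have $\gamma=E$ and $w^f(T)=(E-2)/(4E-2)$. The left side tends to $1/32$, while the right side equals $1/E$.

*(b)* Let

$$
f(w)=\tfrac12w^2+\tfrac12\max\{w,0\}^2,\qquad\phi(w)=\max\{1-200|w|,0\},
$$

and let $\Phi$ be an antiderivative of $\phi$. Each client holds two samples, with losses $f+\Phi$ and $f-\Phi$. It draws one uniformly and independently at every step. Then $F_k=f$, $\mu=1$, $\beta=2$, and $\sigma_k=1$, so $B=1/K$.

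Start at $w(0)=w^*=0$. An update sends $w$ to a point of absolute value at most $(1-\eta_t)|w|+\eta_t$. All iterates therefore remain in $[-1,1]$, and Assumption 4 holds with $G=3$.

For $E=2$, we have $\gamma=16$, and the first four learning rates are $1/8$, $2/17$, $1/9$, and $2/19$. The values $w_k(1)=\pm1/8$ are independent, with equally likely signs. Since $\phi(\pm1/8)=0$, the values $v_k(2)$ are independent and equal to $13/136$ or $-15/136$ with equal probability. Their mean is $-1/136$.

By (3), each $w_k(2)$ is a convex combination of these values with weights at most $1/n$. Hence

$$
\mathbb E\,|w_k(2)+1/136|^2\le1/n .
$$

For either sample, the next two local update maps are Lipschitz with an absolute constant. Since $\phi$ vanishes at $-1/136$ and $-1/153$, these maps send

$$
-\frac1{136}\ \longmapsto\ -\frac1{153}\ \longmapsto\ -\frac1{171}.
$$

Thus $\mathbb E|w_k(3)+1/153|^2$ and $\mathbb E|v_k(4)+1/171|^2$ are $O(1/K)$, uniformly in $k$. The first estimate gives $Q(3)=O(1/K)$. The second gives $w^f(4)\to-1/171$ in mean square. As $f$ is Lipschitz on $[-1,1]$, we conclude that $\mathbb E f(w^f(4))\to1/(2\cdot171^2)$. ∎

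## Appendix E: Proof of Corollary 1

In (10), the first term is $O(T^{-4})$ and the second is $4\sigma^2/(3\mu^2T)+O(T^{-2})$. The third is $O(T^{-2})$ by Proposition 1. Multiplying by $\beta/2$ proves (8).

Suppose that $B+\Delta_0>0$. Since $\sigma^2\le B$, for $\mu>2/3$ we have

$$
\frac{2\sigma^2}{3\mu^2}<\frac B\mu+2\beta\Delta_0 .
$$

Hence (8) implies (1) for large $T$. After division of its right side by $\mu$, this strict inequality holds for every $\mu>0$, which proves the version with prefactor $\kappa$. If $B=\Delta_0=0$, there is no noise and $\mathbf w(0)$ minimizes every $F_k$. No client moves, and both versions hold for all $T$.

For $\mu<2/3$, take $F_k(w)=\mu w^2/2$, $\beta=\mu$, and $w(0)=0$. Add independent, equally likely signs $\pm1$ to the gradients. The iterates remain in $[-1/\mu,1/\mu]$, so Assumption 4 holds with $G=2$. Moreover, $B=\sigma^2=1/K$ and $\bar Q=0$.

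Here (5) and (10) are equalities. The left side of (1) is therefore $\frac\mu2\Delta_T\sim2\sigma^2/(3\mu T)$. By Proposition 1, the right side is $\sigma^2/T+O(T^{-2})$. Since $2/(3\mu)>1$, inequality (1) fails for all large $T$. ∎
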